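# The Cost of a Random Grid in Off-the-Grid Low Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Off-the-grid matrix sensing recovers a low rank matrix by inserting a trigonometric interpolation operator, called the regularization operator, into nuclear norm minimization. It has been asserted that for i.i.d. grid deviations this operator preserves the rank restricted isometry property, so that $O(rn)$ measurements suffice. We disprove this and quantify the loss. Consider an $n\times n$ grid, with $n$ odd and large, whose nodes are displaced independently along both axes by at most one step. Assume that the deviations have a bounded density that is bounded below on $[-\rho,\rho]$ for some $\rho>1/8$. With high probability, the smallest singular value of the operator on matrices of rank at most $r$ is $\exp(-\Theta((\log n)^{1/3}))$ for $2\le r\le(\log n)^{1/3}$. To recover all rank $r$ matrices from subgaussian measurements drawn independently of the grid, nuclear norm minimization needs at least $c\min\{n^2,\ rn\exp(c(\log n)^{1/3})\}$ measurements. In contrast, for $r\le(\log n)^{1/3}$, rank minimization succeeds with $O(rn)$ Gaussian measurements, and the best possible noise amplification is $\exp(\Theta((\log n)^{1/3}))$.

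**Index Terms**

Matrix sensing, nuclear norm relaxation, restricted isometry, jittered sampling, non-uniform discrete Fourier transform, lower bounds.

## I. Introduction

An $n\times n$ matrix of rank $r$ has about $2rn$ degrees of freedom. A basic result of matrix sensing is that a constant multiple of this many Gaussian measurements allows every such matrix to be recovered by nuclear norm minimization, with error proportional to the noise [3], [4]. The intractable alternative, rank minimization, saves only a constant factor in measurements [15].

López, Kumar, Yılmaz and Herrmann [11] extended this framework to data collected at known positions off an equispaced grid. Given a measurement map $\mathcal A:\mathbb C^{n\times n}\to\mathbb C^N$ and data $b$, they solve

$$\min_{X\in\mathbb C^{n\times n}}\|X\|_*\quad\text{subject to}\quad\|\mathcal A\mathcal S(X)-b\|_2\le\eta. \tag{1}$$

The regularization operator $\mathcal S$ interpolates from the equispaced grid to the actual positions, and $\eta$ accounts for noise and interpolation error. Their error bound [11, Theorem I.1] assumes that $\mathcal A\mathcal S$ is nearly isometric on all matrices of rank at most $2r$. To meet this assumption, [11, Theorem II.3] asserts that $N=O(rn)$ subgaussian measurements suffice whenever the grid deviations are i.i.d. Taken together, the two statements say that a random grid costs nothing beyond interpolation error.

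We show that there is a further cost, even when interpolation is exact. It is governed by the following quantity.

*Definition 1:* The smallest rank restricted singular value of $\mathcal S$ is

$$s_r(\mathcal S):=\min\{\|\mathcal S(X)\|_F:\ \operatorname{rank}X\le r,\ \|X\|_F=1\}.$$

### A. Irregular Data

Throughout, $n$ is odd, matrix indices are taken modulo $n$, and lengths are measured in grid steps. Let $\mathcal T_n$ be the span of the functions $e^{2\pi ijx/n}$ with $|j|\le(n-1)/2$. Each $X\in\mathbb C^{n\times n}$ has a unique interpolant $f_X\in\mathcal T_n\otimes\mathcal T_n$ with $f_X(k,\ell)=X(k,\ell)$. For deviation matrices $\Delta,\Gamma\in[-1,1]^{n\times n}$, the operator of [11] is

$$\mathcal S(X)(k,\ell)=f_X(\xi_{k,\ell}),\qquad \xi_{k,\ell}=\big(k+\Delta(k,\ell),\ \ell+\Gamma(k,\ell)\big).$$

We use two hypotheses on the grid.

**(H1)** The $2n^2$ entries of $\Delta$ and $\Gamma$ are i.i.d., with a density supported in $[-1,1]$ and bounded by $p_+$.

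**(H2)** This density is at least $p_->0$ on $[-\rho,\rho]$, for some $\rho>1/8$.

Both hold for the uniform distribution on $[-\rho,\rho]$, used in the synthetic experiments of [11], when $1/8<\rho\le1$.

A *subgaussian map* is $\mathcal A=Z/\sqrt N$, where $Z\in\mathbb R^{N\times n^2}$ has independent entries with mean zero, variance one and subgaussian norm at most $K$. It is a *Gaussian map* if the entries are standard normal. Such maps are always independent of the grid.

We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|$ for the Frobenius, nuclear and operator norms. Positive constants $c,C$ may change from line to line and depend only on $\rho,p_\pm,K$. All theorems are for $n$ sufficiently large in terms of these parameters. Finally,

$$L_n:=(\log n)^{1/3}.$$

The factor $e^{cL_n}$ eventually exceeds every power of $\log n$, but grows more slowly than every positive power of $n$.

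The closest earlier result is due to Bass and Gröchenig [12, Proposition 2.2]. They show that a fixed number of uniform points in every unit cube of $\mathbb R^d$ almost surely fails to sample bandlimited functions stably, because somewhere the points gather near the zeros of one function. We borrow this mechanism. Their result gives no rate, and its construction uses deviations of half a step.

For worst-case grids in one dimension, Kadec's theorem gives stability for deviations below $1/4$ (see [1] for the discrete form). Chen, Lin and Zhang [7] determine the polynomial loss between $1/4$ and $1/2$ up to a logarithm. Sufficient conditions in several dimensions appear in [2], [14]. López and Yılmaz [10] treat i.i.d. deviations in one dimension, with sample counts that involve an incoherence parameter or logarithmic oversampling. We know of no earlier two-sided estimate of $s_r(\mathcal S)$ under (H1) and (H2).

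### B. Contributions

Our first result shows that no guarantee for (1) of the form $N=O(rn\log^a n)$ can hold uniformly over rank $r$ matrices, whatever the exponent $a$.

**Theorem I.1.** *Assume (H1) and (H2). Let $1\le r\le n$, and let $\mathcal A$ be a subgaussian map with*

$$N\le c\min\{n^2,\ rn\,e^{cL_n}\}.$$

*With probability at least $1-1/n$ there is a real matrix $D\ne0$ of rank at most $r$, depending only on $r$ and the grid, with the following property. For the noiseless data $b=\mathcal A\mathcal S(D)$ and every $\eta\ge0$, every solution $D^\sharp$ of (1) satisfies*

$$\|D-D^\sharp\|_F\ge c\|D\|_F.$$

The sampled function here is the trigonometric polynomial $f_D$, so there is no interpolation error. That ill-conditioned designs can defeat convex relaxations is familiar from sparse regression [6]. In Theorem I.1 the ill-conditioning comes from ordinary random jitter.

Our second result shows that the extra measurements are a cost of the convex relaxation, whereas a loss of stability is unavoidable for every method.

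**Theorem I.2.** *Assume (H1) and (H2). Let $1\le r\le cn$, and let $\mathcal A$ be a Gaussian map with $N\ge Crn$. Call $X$ consistent with $b$ if $\|\mathcal A\mathcal S(X)-b\|_2\le\eta$. With probability at least $1-1/n$, both statements below hold for all $\eta>0$.*

*(i) Any two matrices $D,D^\sharp$ of rank at most $r$ that are consistent with the same $b$ satisfy*

$$\|D-D^\sharp\|_F\le e^{C(r+L_n)}\eta.$$

*(ii) There are two rank one matrices at Frobenius distance at least $2e^{cL_n}\eta$ that are consistent with the same $b$.*

Part (i) bounds the error of rank minimization. By part (ii), every method has error at least $e^{cL_n}\eta$ on some input. The optimal noise amplification is therefore $e^{\Theta(L_n)}$ for $1\le r\le L_n$.

## II. Conditioning of the Regularization Operator

We first record some elementary facts. The operator $\mathcal S$ is real. By Parseval's identity, a partial derivative of $f_X$ increases the $\ell_2$ norm of its grid values by a factor of at most $\pi$. Suppose all deviations are bounded by $\rho_0$. Expanding $f_X$ in a Taylor series at each grid point, as in Duffin and Eachus [13], gives $\|\mathcal S-\mathrm{Id}\|\le e^{2\pi\rho_0}-1$. Parseval's identity also shows that each row of the $n^2\times n^2$ matrix $\mathcal S$ has norm one. Hence, for every grid,

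$$\|\mathcal S\|\le e^{2\pi},\qquad \|\mathcal S\|_F=n. \tag{2}$$

The same estimate makes $\mathcal S$ uniformly invertible when $\rho_0<\frac{\log2}{2\pi}\approx0.110$. So the constant $1/8$ in (H2) cannot be lowered by much.

### A. Random Deviations

**Theorem II.1.** *Each of the following holds with probability at least $1-n^{-2}$.*

*(i) Under (H1), $s_r(\mathcal S)\ge e^{-C(r+L_n)}$ for all $1\le r\le cn$.*

*(ii) Under (H1) and (H2), $s_2(\mathcal S)\le e^{-cL_n}$.*

*When both hold, $\log(1/s_r(\mathcal S))=\Theta(L_n)$ for $2\le r\le L_n$.*

The exponent $1/3$ has a simple origin. A bandlimited function needs a distance of order $R$ to decay to $e^{-R}$. To hide it from the samples, about $R^2$ nodes must each fall within $e^{-R}$ of its zero set. This has probability $e^{-\Theta(R^3)}$, so it happens somewhere in the grid when $R^3$ is a small multiple of $\log n$. Part (i) shows that at small rank no other mechanism does better.

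Part (ii) contradicts [11, Theorem II.3], read as it is used there, as a statement about all rank $r$ matrices at once. Conditionally on the grid, $\|\mathcal A\mathcal S(X)\|_2$ concentrates around $\|\mathcal S(X)\|_F$, which is at most $e^{-cL_n}\|X\|_F$ for some $X$ of rank two. Increasing $N$ does not help. The proof in [11] applies an inequality for independent summands to the $N$ measurements, but these are dependent because they share one grid. The conditional result [11, Theorem I.1] is unaffected.

### B. Worst-Case and One-Axis Deviations

Theorem II.1(ii) rests on the following example.

**Theorem II.2.** *Let $\rho>1/8$. For all large odd $n$ there are $\Delta,\Gamma$ with entries in $(-\rho,\rho)$ and two orthogonal real rank one matrices $D,D'$ such that $\mathcal S(D)=\mathcal S(D')$.*

Thus even all $n^2$ noiseless samples can fail to determine a rank one matrix. In one dimension, or on a product grid, interpolation is injective for all deviations below $1/2$.

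Rank two is the smallest rank at which $\mathcal S$ can degenerate when all deviations are bounded by some $\rho_0<1/4$. Indeed, the discrete Kadec theorem [1] states that

$$\sum_k|a(k+\delta_k)|^2\ge(\cos\pi\rho_0-\sin\pi\rho_0)^2\sum_k|a(k)|^2$$

for $a\in\mathcal T_n$ and $|\delta_k|\le\rho_0$. Apply this to each factor of a product $a(x)\tilde a(y)$, at the minimizer of its modulus in each interval $[k-\rho_0,k+\rho_0]$. This gives $s_1(\mathcal S)\ge(\cos\pi\rho_0-\sin\pi\rho_0)^2$.

The subpolynomial loss in Theorem II.1(i) needs randomness along both axes. The seismic experiments of [11] use grids with $\Gamma=0$, and such grids can be much worse for (1).

**Proposition II.3.** *Let $\Gamma=0$. Let the entries of $\Delta$ be i.i.d. in $[-1,1]$, with density at least $p_-$ on $[-\rho,\rho]$ for some $\rho>1/2$. Let $\mathcal A$ be a subgaussian map with $N\le cn^2$. With probability at least $1-1/n$ there is a rank one $D$ with $\|D\|_F=1$ and $\|\mathcal S(D)\|_F\le\pi n^{-3/2}$, such that every solution of (1) with $b=\mathcal A\mathcal S(D)$ has $\|D^\sharp\|_*\le C/n$.*

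## III. Conclusions

Under (H1) and (H2), a random grid amplifies noise in low rank recovery by $\exp(\Theta((\log n)^{1/3}))$ at every fixed rank. It also raises the number of subgaussian measurements that (1) needs for uniform recovery by a factor of at least $\exp(c(\log n)^{1/3})$.

These statements are asymptotic, and the matrices that exhibit the loss depend on the grid. They therefore do not conflict with the experiments in [11], where the test matrix is fixed before the grid is drawn. We have not determined the order of $s_r(\mathcal S)$ for $r\gg L_n$, nor whether the measurement bound in Theorem I.1 is attained.

## IV. Proofs

We use a standard covering bound (compare [4]). For $0<\delta\le1$, any set of complex $J\times J$ matrices of rank at most $r$ and Frobenius norm at most $2$ contains a Frobenius $\delta$-net of itself of size at most

$$(C/\delta)^{4rJ}. \tag{3}$$

To see this, write each matrix as $UV^*$ with $U,V\in\mathbb C^{J\times r}$, $\|U\|\le1$ and $\|V\|_F\le2$. Then apply the volume bound to both factors.

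### A. Proof of Theorem II.1

We first state two lemmas, which are proved in the next two subsections.

**Lemma IV.1.** *Assume (H1) and (H2). There are constants $\tau\in(0,\frac12)$ and $c_0,c_1>0$ such that, with $R=\lfloor c_0L_n\rfloor$, the following holds with probability at least $1-\exp(-n^{1/3})$. For every integer $1\le q\le c_1n/R$ there are real matrices $D,D'$ of rank at most $q$, depending only on $q$ and the grid, such that*

$$\sigma_1(D),\dots,\sigma_q(D)=1+o(1),\qquad \|D'\|_*\le(1-\tau)q,\qquad \|\mathcal S(D-D')\|_F\le e^{-3R/4}\sqrt q.$$

*Here $\sigma_j$ denotes the $j$-th largest singular value, and $o(1)$ is uniform in $q$. For $q=1$, both matrices have rank one and $\|D-D'\|_F\ge1$.*

**Lemma IV.2.** *Assume (H1). There are $C_0,R_0$, depending only on $p_+$, such that the following holds for integers $R_0\le R<n$. If $g$ is entire on $\mathbb C^2$ with $g(0)=1$ and $|g(z_1,z_2)|\le2e^{2\pi(|z_1|+|z_2|)}$, then*

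$$\mathbb P\Big(\max_{p\in\mathbb Z^2,\ \|p\|_\infty\le R/2}|g(\xi_p)|\le e^{-C_0R}\Big)\le e^{-R^3/2}.$$

*Proof of Theorem II.1.* Part (ii) is Lemma IV.1 with $q=1$. For part (i) we prove a local inequality and then sum it over the grid.

Let $\mathcal G_r$ be the set of functions

$$g(z)=\sum_{\alpha\in\mathbb N_0^2}c_\alpha\frac{(2\pi z)^\alpha}{\alpha!}$$

for which $c_{(0,0)}=1$, $\sum|c_\alpha|^2\le4$, and the infinite matrix $(c_{(\alpha_1,\alpha_2)})$ has rank at most $r$. Each such $g$ satisfies the assumptions of Lemma IV.2.

We have $\sum_{j\ge J}(2\pi R)^j/j!\le2^{-J}e^{4\pi R}$. So if the leading $J\times J$ coefficient blocks of $g,\tilde g\in\mathcal G_r$ are within $\delta$ in Frobenius norm, then

$$\sup_{[-R,R]^2}|g-\tilde g|\le\delta e^{4\pi R}+8\cdot2^{-J}e^{6\pi R}.$$

Take $J=\lceil CR\rceil$ and $\delta=e^{-CR}$, so that the right side is at most $\frac12e^{-C_0R}$. By (3), $\mathcal G_r$ contains a net of this accuracy on $[-R,R]^2$ with at most $e^{CrR^2}$ elements.

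Set $R=\lceil C_1(r+L_n)\rceil$ with $C_1$ large. Then $R<n$ for $r\le cn$. Apply Lemma IV.2 to every element of the net, centered at each of the $n^2$ grid points. The total failure probability is at most $n^2\exp(CrR^2-R^3/2)\le n^{-3}$. Hence, with probability at least $1-n^{-2}$, for all $r\le cn$, all $g\in\mathcal G_r$ and all grid points $p$,

$$\max_{\|p'-p\|_\infty\le R/2}|g(\xi_{p'}-p)|\ge\tfrac12e^{-C_0R}. \tag{4}$$

Now let $X$ have rank at most $r$ and put $f=f_X$. We separate good points from bad ones, as in [9]. Define

$$\mathcal E(p)=\sum_\alpha(2\pi)^{-2|\alpha|}|\partial^\alpha f(p)|^2.$$

By Parseval's identity,

$$\sum_p\mathcal E(p)\le\sum_\alpha4^{-|\alpha|}\|X\|_F^2=\tfrac{16}9\|X\|_F^2.$$

Call $p$ good if $f(p)\ne0$ and $\mathcal E(p)\le4|f(p)|^2$. The other points contribute at most $\frac49\|X\|_F^2$ to $\sum_p|f(p)|^2$.

If $p$ is good, then $f(p+\cdot)/f(p)\in\mathcal G_r$. The rank condition holds because $f$ is a sum of $r$ products of functions of one variable. We square (4) and sum over the good points. Each node is used at most $(R+1)^2$ times, so

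$$(R+1)^2\|\mathcal S(X)\|_F^2\ge\tfrac14e^{-2C_0R}\sum_{p\text{ good}}|f(p)|^2\ge\tfrac5{36}e^{-2C_0R}\|X\|_F^2.$$

This proves (i). □

### B. Proof of Theorem II.2 and Lemma IV.1

Decreasing $\rho$ if necessary, assume $1/8<\rho<1/4$, and put $\gamma=\pi\rho$.

**Lemma IV.3.** *There are $\delta_0>0$ and polynomials $A,B$, whose exponents are congruent to $1$ and to $3$ modulo $4$ respectively, such that $F_\varphi:=e^{-i\varphi}A+e^{i\varphi}B$ has the following property. Suppose that $j\in\mathbb Z$, that $|t-j\pi/2|\le\pi/4+\delta_0$, and that $\varphi$ is within $\delta_0$ of one of the numbers $j\pi/2\pm\pi/8$. Then*

$$F_\varphi(e^{it})\ne0\quad\text{and}\quad|\operatorname{Arg}F_\varphi(e^{it})|<\gamma.$$

*Proof.* The conditions on the exponents say that $A(iz)=iA(z)$ and $B(iz)=-iB(z)$. They imply $F_{\varphi+\pi/2}(iz)=F_\varphi(z)$. By this symmetry and compactness, it suffices to treat $\varphi=\pm\pi/8$ and $|t|\le\pi/4$.

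It also suffices to find $A,B$ that are holomorphic in the unit disc and continuous on its closure. Their Fejér means converge uniformly and have the same symmetries.

For $\beta$ near the segment $I=[-i,i]$, the numbers $1+e^{\pm i\pi/4}\beta$ have positive real part. Hence

$$\theta_\pm(\beta)=\mp\frac\pi8+\operatorname{Arg}(1+e^{\pm i\pi/4}\beta)$$

are continuous arguments of $e^{\mp i\pi/8}+e^{\pm i\pi/8}\beta$. For $\beta=is\in I$, the difference $\theta_--\theta_+$ is an argument of

$$(e^{i\pi/8}+e^{-i\pi/8}\beta)(e^{i\pi/8}+e^{-i\pi/8}\bar\beta)=e^{i\pi/4}+s^2e^{-i\pi/4}.$$

It equals $\pi/4$ at $s=0$, so it lies in $[0,\pi/4]$ on $I$. Put $\epsilon=(\gamma-\pi/8)/2$. Choose a neighborhood $O$ of $I$ on which $\theta_\pm$ are defined as above and $|\theta_--\theta_+|<\pi/4+2\epsilon$. The mean $\mu=(\theta_++\theta_-)/2$ satisfies $\mu(\pm i)=\pm\pi/4$.

For $0<\kappa<1$ consider the lens map

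$$\Lambda(v)=\frac{(1+v)^\kappa-(1-v)^\kappa}{(1+v)^\kappa+(1-v)^\kappa}.$$

It is odd, holomorphic in the disc and continuous on its closure, with $\Lambda(1)=1$. In the open disc it has the form $(w-1)/(w+1)$ with $|\operatorname{Arg}w|\le\kappa\pi/2$. Therefore $|\Lambda|\le1$ and $|\operatorname{Im}\Lambda|\le\kappa\pi/2$. For small $\kappa$, the function $\beta(z)=-i\Lambda(-iz^2)$ thus takes its values in $O$. It satisfies

$$\beta(iz)=-\beta(z),\qquad\beta(e^{\pm i\pi/4})=\mp i.$$

It follows that $\vartheta(t)=-t-\mu(\beta(e^{it}))$ vanishes at $t=\pm\pi/4$. So it extends from $[-\pi/4,\pi/4]$ to a continuous function of period $\pi/2$. By the Weierstrass theorem there is a polynomial $Q$ with $|\operatorname{Im}Q(e^{4it})-\vartheta(t)|<\epsilon$. Define

$$A(z)=ze^{Q(z^4)},\qquad B(z)=A(z)\beta(z).$$

These functions have the required symmetries. For $|t|\le\pi/4$, the number $F_{\pm\pi/8}(e^{it})$ is nonzero and has argument

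$$t+\operatorname{Im}Q(e^{4it})+\theta_\pm=\big(\operatorname{Im}Q(e^{4it})-\vartheta(t)\big)+(\theta_\pm-\mu),$$

where $\theta_\pm$ and $\mu$ are evaluated at $\beta(e^{it})$. The modulus of this argument is less than $\epsilon+\pi/8+\epsilon=\gamma$. □

*Proof of Theorem II.2.* Let $d_0$ bound the degrees of $A$ and $B$, and put $\omega_0=\min\{\delta_0,\pi/(d_0+1)\}$. For large $n$ choose an odd integer $m$ with $\omega:=\pi m/n\in[\omega_0/2,\omega_0]$. For real $x$ define

$$a_\varphi(x)=\operatorname{Im}\big(e^{-i\pi x}F_\varphi(e^{i\omega x})\big),\qquad a=(a_0,a_{\pi/2})^T.$$

Then $a_\varphi=e_\varphi^Ta$, where $e_\varphi=(\cos\varphi,\sin\varphi)^T$. The angular frequencies of $a_\varphi$ are $\pm(\pi-j\omega)$ with $j$ odd and $1\le j\le d_0$. They belong to $\frac{2\pi}n\mathbb Z$ because $n-jm$ is even. Their moduli lie in $[\omega,\pi-\omega]$.

*Zeros in one variable.* For $k\in\mathbb Z$ choose $j_k\in\mathbb Z$ with $|\omega k-j_k\pi/2|\le\pi/4$. Let $\varphi$ be within $\delta_0$ of one of the numbers $j_k\pi/2\pm\pi/8$. By Lemma IV.3,

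$$(-1)^ka_\varphi(k\mp\rho)=\operatorname{Im}\big(e^{\pm i\gamma}F_\varphi(e^{i\omega(k\mp\rho)})\big)$$

is positive for the upper signs and negative for the lower signs. So $a_\varphi$ has a zero in $(k-\rho,k+\rho)$. Since $a_{\varphi+\pi}=-a_\varphi$, the condition on $\varphi$ is needed only modulo $\pi$.

*Zeros in two variables.* Let $M=M_0\operatorname{diag}(1,1-\tau)$, where $M_0$ is the rotation by $-\pi/4$. Fix $\tau\in(0,\frac12)$ so small that, for every $\varphi'$, the vector $Me_{\varphi'+\pi/2}$ is a multiple of some $e_\varphi$ with $|\varphi-\varphi'-\pi/4|\le\delta_0$. Put

$$f_0(x,y)=a(x)^TMa(y).$$

We claim that

$$f_0\text{ has a zero in }(k-\rho,k+\rho)\times(\ell-\rho,\ell+\rho)\text{ for every }(k,\ell)\in\mathbb Z^2. \tag{5}$$

Take $\varphi'=j_\ell\pi/2-\pi/8$ if $j_k-j_\ell$ is even, and $\varphi'=j_\ell\pi/2+\pi/8$ if it is odd. Modulo $\pi$, the angle $\varphi'+\pi/4$ equals $j_k\pi/2+\pi/8$ in the first case and $j_k\pi/2-\pi/8$ in the second.

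Choose $y\in(\ell-\rho,\ell+\rho)$ with $a_{\varphi'}(y)=0$. Then $a(y)$ is a multiple of $e_{\varphi'+\pi/2}$, so $Ma(y)$ is a multiple of $e_\varphi$ with $\varphi$ as above. By the previous step there is $x\in(k-\rho,k+\rho)$ with $a_\varphi(x)=0$. Hence $f_0(x,y)=0$, which proves (5).

*Singular values.* Let $h\ne0$ be a real element of $\mathcal T_n$ whose frequencies have modulus at most $\omega/2$. Then $ha_\varphi\in\mathcal T_n$. The frequencies of $h^2$ have modulus at most $\omega$, while the nonzero frequencies of $a_\varphi^2$ have modulus at least $2\omega$.

The mean $\sigma^2>0$ of $a_\varphi^2$ is half the sum of the squared moduli of the coefficients of $F_\varphi$. It does not depend on $\varphi$, because $A$ and $B$ have no common exponent. Thus

$$\sum_kh(k)^2a_\varphi(k)^2=\int_0^nh^2a_\varphi^2=\sigma^2\sum_kh(k)^2\quad\text{for all }\varphi.$$

So the $n\times2$ matrix $U$ with rows $h(k)a(k)^T/(\sigma^2\sum_jh(j)^2)^{1/2}$ has orthonormal columns. Let $v,v'$ be its columns, and let $u,u'$ be the columns of $UM_0$. Then

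$$X_h:=UMU^T=uv^T+(1-\tau)u'v'^T,\qquad f_{X_h}(x,y)=\frac{h(x)h(y)f_0(x,y)}{\sigma^2\sum_jh(j)^2}. \tag{6}$$

Take $h=1$ and place the nodes at the zeros given by (5). Then $\mathcal S(X_h)=0$, so $D=uv^T$ and $D'=-(1-\tau)u'v'^T$ are as required. □

*Proof of Lemma IV.1.* We keep the notation above. In this proof, $|x|_n$ is the distance from $x$ to $n\mathbb Z$.

*A localized window.* For an integer $R\ge3$, put $d=\lfloor\omega n/(4\pi R)\rfloor$ and

$$h(x)=\Big(\frac1{2d+1}\sum_{|j|\le d}e^{2\pi ijx/n}\Big)^R.$$

Its frequencies have modulus at most $\omega/2$, and $|h|\le h(0)=1$. Since $2d+1\ge\omega n/(4\pi R)$, the expression in parentheses has modulus at most

$$\frac n{2(2d+1)|x|_n}\le\frac{2\pi R}{\omega|x|_n}.$$

Let $W=\lceil8e\pi R/\omega_0\rceil$ and $w(k)=\min\{1,W^2/|k|_n^2\}$. For integers $k$ and $|\delta|\le1$ we obtain

$$|h(k+\delta)|\le\begin{cases}w(k),&|k|_n\le W,\\ e^{-R}w(k),&|k|_n>W.\end{cases} \tag{7}$$

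The functions $a$, $f_0$ and $\nabla f_0$ are bounded independently of $n$, and $\sum_jh(j)^2\ge1$. In particular, the $k$-th entries of $u$ and $v$ have modulus at most $C|h(k)|$.

*Aligned blocks.* Fix one zero of $f_0$ in each box in (5). Consider the block of $(2W+1)^2$ nodes centered at a grid point $p_0=(k_0,\ell_0)$. Call it *aligned* if, for each of its nodes $\xi_p$, the point $\xi_p-p_0$ is within $e^{-R}$ in each coordinate of the zero fixed in the box around $p-p_0$. Since $e^{-R}<\rho$, a block is aligned with probability at least

$$(p_-e^{-R})^{2(2W+1)^2}\ge e^{-CR^3}.$$

This is at least $n^{-1/2}$ for $R=\lfloor c_0L_n\rfloor$ with $c_0$ small.

If the block is aligned, the cyclic translate $X_{h,p_0}$ of $X_h$ by $p_0$ satisfies

$$|\mathcal S(X_{h,p_0})(k,\ell)|\le Ce^{-R}w(k-k_0)w(\ell-\ell_0)\quad\text{for all }k,\ell. \tag{8}$$

Inside the block this follows from (6) and the bound on $\nabla f_0$. Outside the block it follows from (6) and (7).

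Let $\nu=\lfloor n/(2W+1)\rfloor$, and consider a $\nu\times\nu$ array of disjoint blocks. In each of the first $\lfloor\nu/2\rfloor$ block rows in turn, select an aligned block from a block column not yet used. The block rows are independent, so this procedure fails with probability at most

$$\nu(1-n^{-1/2})^{\nu/2}\le\exp(-n^{1/3}).$$

Choose $c_1$ so that $c_1n/R\le\lfloor\nu/2\rfloor$.

*The matrices.* Let $(k_j,\ell_j)$, $1\le j\le q$, be the first $q$ selected centers. Let $D$ and $D'$ be the sums of the translates of $uv^T$ and of $-(1-\tau)u'v'^T$ by these centers. Then $\|D'\|_*\le(1-\tau)q$.

The $k_j$ are $(2W+1)$-separated modulo $n$, and so are the $\ell_j$. Hence $\sum_jw(k-k_j)\le C$ for every $k$. Also $\sum_kw(k)\le CW$. By (8),

$$\|\mathcal S(D-D')\|_F^2\le Ce^{-2R}\sum_{k,\ell}\Big(\sum_jw(k-k_j)w(\ell-\ell_j)\Big)^2\le Ce^{-2R}W^2q.$$

This is at most $e^{-3R/2}q$ for large $n$.

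Let $u_j$ be the translate of $u$ by $k_j$. No index is within $W$ of two different $k_j$, so (7) gives

$$\sum_{j'\ne j}|\langle u_j,u_{j'}\rangle|\le Ce^{-R}\sum_kw(k-k_j)\sum_{j'}w(k-k_{j'})\le CWe^{-R}=o(1).$$

By Gershgorin's theorem, the matrix with columns $u_1,\dots,u_q$ has all its singular values equal to $1+o(1)$. The same holds for the translates of $v$, and hence for the $q$ nonzero singular values of $D$. The claims for $q=1$ follow from (6). □

### C. Proof of Lemma IV.2

The principle behind the lemma is that a function of exponential type behaves like a polynomial of bounded degree on most unit cells. It goes back to Donnelly and Fefferman [5]. We give a direct proof of the version we need, beginning in one variable.

**Lemma IV.4.** *Let $\psi$ be entire, with $\psi(0)\ne0$ and $|\psi|\le E$ on $|z|\le8R$. Put $H=\log(E/|\psi(0)|)$. Then $\psi$ has at most $2H$ zeros $\zeta_j$ in $|z|<4R$, counted with multiplicity, and*

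$$|\psi(s)|\ge Ee^{-7H}\prod_j\frac{|s-\zeta_j|}{8R}\qquad(-R\le s\le R). \tag{9}$$

*Moreover, for $0<T\le R$ and an absolute constant $C$,*

$$\int_{-R}^R\log\frac E{|\psi(s)|}\,ds\le CHR,\qquad\int_{-R}^R\sup_{t\in\mathbb C,\,|t|\le T}\log^+\Big|\frac{\psi(s+t)\psi(s-t)}{\psi(s)^2}\Big|\,ds\le CHT. \tag{10}$$

*Proof.* Jensen's formula bounds the number of zeros by $H/\log2$. In $|z|<4R$ write

$$\psi(z)=Ee^{\chi(z)}\prod_j\frac{4R(z-\zeta_j)}{16R^2-\bar\zeta_jz}.$$

The maximum principle gives $\operatorname{Re}\chi\le0$. Evaluating at zero gives $-\operatorname{Re}\chi(0)\le H$. By Harnack's inequality, $-\operatorname{Re}\chi\le7H$ on $|z|\le3R$. This proves (9), and integrating (9) proves the first bound in (10).

Interior estimates for harmonic functions give $|\chi''|\le CH/R^2$ on $|z|\le2R$. On the same disc, the second derivative of each $\log(16R^2-\bar\zeta_jz)$ has modulus at most $1/(4R^2)$. Each numerator contributes $1-t^2/(s-\zeta_j)^2$ to the quotient in (10). The second integrand in (10) is therefore at most

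$$\frac{CHT^2}{R^2}+\sum_j\log\Big(1+\frac{T^2}{|s-\zeta_j|^2}\Big).$$

Since $\int_{\mathbb R}\log(1+T^2/s^2)\,ds=2\pi T$, the second bound follows. □

*Proof of Lemma IV.2.* Assume $R\ge48$ and put $E=2e^{32\pi R}$. For $x\in\mathbb R^2$ with $g(x)\ne0$, define

$$G_x(v)=\frac{g(x+v)g(x-v)}{g(x)^2},\qquad\Phi(x)=\frac1{2\pi}\int_0^{2\pi}\sup_{t\in\mathbb C,\,|t|\le48}\log^+|G_x(te_\theta)|\,d\theta.$$

*Step 1: most cells contain a regular point.* Fix $\theta$. We have $|g(se_\theta+ye_{\theta+\pi/2})|\le E$ for complex $s,y$ with $|s|,|y|\le8R$. Put $H(y)=\log(E/|g(ye_{\theta+\pi/2})|)$. Since $g(0)=1$, the first bound in (10) gives $\int_{-R}^RH(y)\,dy\le CR^2$.

Now apply both bounds in (10) to $s\mapsto g(se_\theta+ye_{\theta+\pi/2})$, for almost every $y\in[-R,R]$. Integrating over $y$ and averaging over $\theta$ gives

$$\int_{\|x\|_2\le R}\log\frac E{|g(x)|}\,dx\le CR^3,\qquad\int_{\|x\|_2\le R}\Phi(x)\,dx\le CR^2.$$

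By Markov's inequality, outside a subset of this disc of area at most $R^2/4$,

$$|g(x)|\ge e^{-CR}\quad\text{and}\quad\Phi(x)\le C. \tag{11}$$

There are at least $R^2$ lattice points $p$ with $\|p\|_\infty\le R/2$, and the unit squares centered at them lie in the disc. So at least $3R^2/4$ of these squares contain a point $x_p$ satisfying (11). The points $x_p$ do not depend on the grid.

*Step 2: $G_x$ is bounded in every direction.* Let $x=x_p$, and consider the entire function

$$\Psi(\lambda,\lambda')=G_x\Big(\frac{\lambda+\lambda'}2,\frac{\lambda-\lambda'}{2i}\Big).$$

It satisfies $\Psi(te^{i\theta},te^{-i\theta})=G_x(te_\theta)$. Let $t$ be uniform on $|t|=48$, and let $\theta$ be uniform and independent of $t$. Then $(te^{i\theta},te^{-i\theta})$ is uniform on the torus $|\lambda|=|\lambda'|=48$. The mean of $\log^+|\Psi|$ on this torus is therefore at most $\Phi(x)$.

The function $\log|\Psi|$ is subharmonic in each variable, and the Poisson kernel is at most $3$ within half the radius. Hence $\log|\Psi|\le9\Phi(x)$ for $|\lambda|,|\lambda'|\le24$. In particular, $|G_x(te_\theta)|\le C$ for every $\theta$ and all complex $t$ with $|t|\le24$.

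*Step 3: small values are unlikely.* Since $G_x(0)=1$, Lemma IV.4 applies to $t\mapsto G_x(te_\theta)$, with $3$ in place of $R$ and with $H\le C$. By (9), $|G_x(se_\theta)|\ge e^{-CR}$ for all $s\in[-3,3]$ at distance at least $e^{-R}$ from a set of at most $C$ zeros.

In polar coordinates, the set of real $v$ with $\|v\|_2\le3$ and $|G_x(v)|<e^{-CR}$ therefore has area at most $Ce^{-R}$. For all other real $v$ with $\|v\|_2\le3$, (11) gives

$$|g(x+v)|\ge\frac{|G_x(v)|\,|g(x)|^2}E>e^{-C_0R}$$

for a suitable $C_0$.

The node $\xi_p$ is within distance $3$ of $x_p$ and has density at most $p_+^2$. So $\mathbb P(|g(\xi_p)|\le e^{-C_0R})\le Cp_+^2e^{-R}$. The nodes involved are independent because $R<n$. The probability in the lemma is thus at most $(Cp_+^2e^{-R})^{3R^2/4}$, which is at most $e^{-R^3/2}$ for $R\ge R_0$. □

### D. Proof of Theorem I.1 and Proposition II.3

We use the following concentration inequality [8, Theorem 2.1]. Suppose $y$ has independent coordinates with mean zero, variance one and subgaussian norm at most $K$. Then for every fixed real matrix $V$ and $t\ge0$,

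$$\mathbb P\big(\big|\|Vy\|_2-\|V\|_F\big|>t\big)\le2\exp\Big(-\frac{ct^2}{K^4\|V\|^2}\Big), \tag{12}$$

where $c$ is absolute.

**Lemma IV.5.** *Fix any grid and any real matrix $X$. Let $\mathcal A$ be a subgaussian map with $N\le cn^2$. With probability at least $1-4e^{-cn}$ there is a matrix $Y$ such that*

$$\mathcal A\mathcal S(Y)=\mathcal A\mathcal S(X),\qquad\|Y\|_*\le2\big(1+\sqrt{N/n}\big)\|\mathcal S(X)\|_F.$$

*Proof.* For a unit vector $v\in\mathbb R^N$, the coordinates of $Z^Tv$ are independent, with mean zero, variance one and subgaussian norm at most $CK$. By (2) and (12), $\|\mathcal S^TZ^Tv\|_2\in[3n/4,5n/4]$ with probability at least $1-2e^{-cn^2}$.

Take a union bound over a $\frac18$-net of the unit sphere with at most $17^N$ points. If the constant in the bound on $N$ is small enough, then with probability at least $1-2e^{-cn^2}$ we obtain $\|Z\mathcal S\|\le10n/7$ and

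$$\sigma_N(Z\mathcal S)\ge\frac{3n}4-\frac18\cdot\frac{10n}7\ge\frac n2.$$

Next apply (12) with $V$ the identity. With probability at least $1-2e^{-cn}$,

$$\|Z\mathcal S(X)\|_2\le(\sqrt N+\sqrt n)\|\mathcal S(X)\|_F.$$

Let $Y$ be the solution of $Z\mathcal S(Y)=Z\mathcal S(X)$ with least Frobenius norm. Then $\|Y\|_F\le\frac2n\|Z\mathcal S(X)\|_2$. The claim follows from $\|Y\|_*\le\sqrt n\|Y\|_F$. □

*Proof of Theorem I.1.* Condition on a grid for which Lemma IV.1 holds, and take $D,D'$ with $q=\min\{r,\lfloor c_1n/R\rfloor\}$.

We have $N\le qne^R$. If $q=r$, this follows from the assumption on $N$ with $c$ small. Otherwise it holds because $qne^R\ge n^2$ for large $n$. Lemma IV.5, applied to $X=D-D'$, now gives a matrix $Y$ with

$$\mathcal A\mathcal S(D'+Y)=\mathcal A\mathcal S(D),\qquad\|Y\|_*\le4qe^{-R/4}=o(q).$$

Thus $D'+Y$ is feasible in (1) for every $\eta\ge0$, and every solution satisfies $\|D^\sharp\|_*\le(1-\tau+o(1))q$. Consequently,

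$$\|D-D^\sharp\|_F\|D\|_F\ge\operatorname{Re}\langle D-D^\sharp,D\rangle\ge\|D\|_F^2-\|D\|\,\|D^\sharp\|_*\ge(\tau-o(1))q.$$

Since $\|D\|_F^2=(1+o(1))q$, the relative error is at least $\tau/2$ for large $n$. The failure probability is at most $\exp(-n^{1/3})+4e^{-cn}\le1/n$. □

*Proof of Proposition II.3.* When $\Gamma=0$, the operator $\mathcal S$ acts on column $\ell$ by a real $n\times n$ matrix $S_\ell$. Its rows are the evaluation functionals of $\mathcal T_n$ at the points $k+\Delta(k,\ell)$.

There are $n(n-1)/2$ disjoint pairs of nodes that are adjacent within a column. Since $\rho>1/2$, the two nodes of each pair are within $n^{-3/2}$ of one another with probability at least $cn^{-3/2}$. Some pair is therefore this close with probability at least $1-e^{-c\sqrt n}$.

By Parseval's identity, the corresponding rows of $S_\ell$ differ by at most $\pi n^{-3/2}$ in norm. As $S_\ell$ is square, there is a real unit vector $v$ with $\|S_\ell v\|_2\le\pi n^{-3/2}$. Let $D$ have $v$ as its $\ell$-th column and zeros elsewhere. Lemma IV.5 with $X=D$ gives a feasible matrix of nuclear norm at most $C/n$. □

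### E. Proof of Theorem I.2

*Proof of Theorem I.2.* Condition on a grid for which Theorem II.1(i) and Lemma IV.1 hold. Put $s=s_{2r}(\mathcal S)$, so that $e^{-C(r+L_n)}\le s\le e^{2\pi}$.

For a fixed complex matrix $V\ne0$ and $t>0$, the standard Gaussian tail and small ball estimates, applied to the real and imaginary parts of $V$, give

$$\mathbb P(\|\mathcal A(V)\|_2>2\|V\|_F)\le2e^{-N/2},\qquad\mathbb P(\|\mathcal A(V)\|_2\le t\|V\|_F)\le(Ct)^N. \tag{13}$$

Let $\Sigma$ be the set of matrices of rank at most $2r$ and Frobenius norm one, and put $\Theta=\max_{X\in\Sigma}\|\mathcal A\mathcal S(X)\|_2$. The difference of two elements of $\Sigma$ at distance at most $\delta$ is a sum of two matrices of rank at most $2r$ and norm at most $\delta$. Its image under $\mathcal A\mathcal S$ thus has norm at most $2\delta\Theta$.

Apply the first bound in (13) on a $\frac14$-net of $\Sigma$. By (2), (3) and $N\ge Crn$, we have $\Theta\le2e^{2\pi}+\Theta/2$ with probability at least $1-2e^{-N/4}$. In that case $\Theta\le4e^{2\pi}$.

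Next let $t=c's$, where $c'$ is a small constant, and take a net of $\Sigma$ of radius $\delta=ts/(8e^{2\pi})$. Each $X$ in this net has $\|\mathcal S(X)\|_F\ge s$. For $N\ge32rn$, the probability that $\|\mathcal A\mathcal S(X)\|_2\le2ts$ for some $X$ in the net is at most

$$\Big(\frac C{ts}\Big)^{8rn}(Ct)^N\le\Big(\frac C{c's^2}\Big)^{N/4}(Cc's)^N\le e^{-N}.$$

Outside these events, every $X\in\Sigma$ satisfies

$$\|\mathcal A\mathcal S(X)\|_2\ge2ts-2\delta\Theta\ge c's^2.$$

If $D$ and $D^\sharp$ have rank at most $r$ and are consistent with the same $b$, then $\|\mathcal A\mathcal S(D-D^\sharp)\|_2\le2\eta$. Hence $\|D-D^\sharp\|_F\le2\eta/(c's^2)$, which proves (i).

For (ii), take $D,D'$ from Lemma IV.1 with $q=1$. By (13), $\|\mathcal A\mathcal S(D-D')\|_2\le2e^{-3R/4}$ with probability at least $1-2e^{-N/2}$. Multiply both matrices by $\eta e^{3R/4}$, and let $b$ be the midpoint of their images under $\mathcal A\mathcal S$. Both scaled matrices are consistent with $b$, and their distance is at least $\eta e^{3R/4}\ge2e^{cL_n}\eta$.

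The failure probabilities sum to less than $1/n$ for large $n$. □
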